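# Optimal regret for exp-concave costs on every convex set

Claude

*Autonomous unpublished manuscript*

**Abstract** In online convex optimization a player repeatedly picks a point of a convex set and then pays a convex cost. For $\alpha$-exp-concave costs with gradients bounded by $G$, on a set of dimension $n$ and diameter $D$, Hazan, Agarwal and Kale (2007) proved the regret bound $O((1/\alpha+GD)\,n\log T)$. This bound and its later worst-case refinements depend on the set only through $n$ and $D$.

Under the same hypotheses we prove the bound
$$O\Big(\inf_{0<\varepsilon\le D}\big\{L_\varepsilon/\alpha+\alpha G^2T\varepsilon^2\big\}\Big),$$
where $L_\varepsilon$ is the sequential fat-shattering dimension of the set. Up to a constant it is never larger than the earlier bound, and it can be smaller by a power of $T$. When $T^{-1/2}\le\alpha GD\le1$ it equals the minimax regret up to a universal constant, for every convex set and every horizon. We evaluate it explicitly on all unconditional sets. Our algorithm is inefficient, and we show that no deterministic algorithm matches it with subexponentially many oracle queries to the set.

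**Keywords** Online learning · Exp-concavity · Minimax regret · Fat-shattering dimension

## 1 Introduction

Curvature of the costs makes online optimization easier. For general convex costs, gradient descent has regret $O(GD\sqrt T)$ (Zinkevich 2003), which is optimal on every feasible set. For exp-concave costs, the ONLINE NEWTON STEP (ONS) of Hazan et al. (2007, Theorem 2) has regret at most $5(1/\alpha+GD)\,n\log T$.

Later work has made ONS cheaper and tuned its parameters (Mhammedi and Gatmiry 2023; Wang et al. 2026; Bai et al. 2026). Optimizing the bound of Bai et al. gives
$$O\Big(\frac n\beta\log\big(1+\beta GD\sqrt T/n\big)\Big),\qquad \beta=\tfrac12\min\Big\{\alpha,\frac1{4GD}\Big\}.$$
For $\alpha GD\le1$ this is optimal on a Euclidean ball. In high dimension it is no better than gradient descent, whatever the set looks like. Yet curvature can still help greatly there, depending on the shape of the set. We determine how much it helps for every shape.

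### 1.1 Mistake trees

Our answer is expressed by the depth of a tree. Such trees were introduced by Littlestone (1988), used for regret bounds by Ben-David et al. (2009), and given margins by Rakhlin et al. (2010).

The closest earlier work is that of Rakhlin and Sridharan (2014, 2015) on online regression with curved losses, in which the player sees a feature before predicting. They bound regret by an entropy term plus a chaining integral, and passing from depth to entropy costs a logarithm of $T$. For polynomially growing complexities, their lower bounds and those of Jia et al. (2025) match up to logarithmic factors. For losses without curvature, such factors were removed by Alon et al. (2021) and Block et al. (2021), and the latter paper leaves the curved case open. Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) study the same depth in connection with offline oracle complexity.

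Our formula has the shape of the entropy trade-off of Yang and Barron (1999). A characterization up to constants on every convex body is known for the Gaussian sequence model (Mourtada 2023), where the directions of measurement are fixed. Here an adversary chooses them. We show that the depth at a single scale nevertheless determines the regret, with no integral, logarithmic factor or growth assumption.

## 2 Preliminaries

### 2.1 Online convex optimization

Let $\mathcal P\subset\mathbb R^n$ be compact and convex, with diameter $D>0$. In round $t$ the player picks $x_t\in\mathcal P$ and pays $f_t(x_t)$. Each $f_t$ is differentiable, $\|\nabla f_t\|\le G$ on $\mathcal P$, and $e^{-\alpha f_t}$ is concave. The regret is $\sum_tf_t(x_t)-\min_{u\in\mathcal P}\sum_tf_t(u)$. The *minimax regret* $\mathcal R_T$ is the infimum, over possibly randomized algorithms, of the expected regret on the worst sequence of $T$ costs.

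We use two standard facts about a 1-exp-concave function $\ell$. The tangent inequality for $e^{-\ell}$ gives
$$\ell(y)-\ell(u)\le\log\big(1+\nabla\ell(y)^\top(y-u)\big).\tag{1}$$
If $x$ is the average of points $y_a$ with weights $w_a$, Jensen's inequality gives
$$\textstyle\sum_aw_ae^{\ell(x)-\ell(y_a)}\le\sum_aw_a.\tag{2}$$
By (2), the exponentially weighted average of countably many algorithms, with prior $\pi$, pays at most $\log(1/\pi_a)$ more than algorithm $a$ (Kivinen and Warmuth 1999).

### 2.2 Notation and definitions

Norms are Euclidean, logarithms are natural, and $H$ is Shannon entropy. Implied constants are universal unless stated otherwise.

Sets $A,B$ are *$\delta$-separated* if some unit vector $g$ satisfies $g^\top(b-a)\ge\delta$ for all $a\in A$ and $b\in B$. Consider complete binary trees whose leaves are points of a set $V$, such that the two sets of leaves below each internal node are $\varepsilon$-separated. The *depth* $L_\varepsilon(V)$ is the largest depth of such a tree. We put $L_\varepsilon(\emptyset)=-1$ and $L_\varepsilon=L_\varepsilon(\mathcal P)$.

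Equivalently, a tree of depth $d$ assigns to each $\sigma\in\{\pm1\}^d$ a point $u(\sigma)\in V$ with
$$\sigma_j\big(g_j^\top u(\sigma)-a_j\big)\ge\varepsilon/2\qquad(j=1,\dots,d),\tag{3}$$
where the unit vector $g_j$ and the number $a_j$ depend only on $\sigma_1,\dots,\sigma_{j-1}$. So the depth is the sequential fat-shattering dimension of $V$, viewed as a class of linear functions on the unit sphere.

If $A,B$ are nonempty and $\varepsilon$-separated, then
$$L_\varepsilon(A\cup B)\ge1+\min\{L_\varepsilon(A),L_\varepsilon(B)\}.\tag{4}$$
Leaves are at least $\varepsilon$ apart, so $L_\varepsilon$ is finite, and it is zero for $\varepsilon>D$. Nonempty $D$-separated subsets of $\mathcal P$ are single points, so $L_D=1$. A segment of length $l$ has depth at least $\lfloor\log_2(1+l/\varepsilon)\rfloor$.

### 2.3 Summary of our results

Define
$$\Gamma_T=\inf_{0<\varepsilon\le D}\Big\{\frac{L_\varepsilon}\alpha+\alpha G^2T\varepsilon^2\Big\}.$$
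Our main result, Theorems 1 and 4, is that for every $\mathcal P$ and $T$,
$$\mathcal R_T=O(\Gamma_T)\ \text{ always},\qquad \mathcal R_T=\Theta(\Gamma_T)\ \text{ if }\ T^{-1/2}\le\alpha GD\le1.$$

**Table 1** Bounds for $T^{-1/2}\le\alpha GD\le1$

| Method | Regret | Time per round |
|---|---|---|
| ONS (Hazan et al. 2007) | $O(\frac n\alpha\log T)$ | $O(n^2)$ and a generalized projection |
| Normalized ONS (Bai et al. 2026) | $O(\frac n\alpha\log(1+\frac{\alpha GD\sqrt T}n))$ | $O(n^2)$ and a projection |
| Theorem 1 | $O(\Gamma_T)$ | not efficient |
| ONS with a precomputed matrix (Theorem 6) | $O(\alpha^{1/2}\Gamma_T^{3/2})$ | as ONS |
| Any algorithm (Theorem 4) | $\Omega(\Gamma_T)$ | |

Section 4 shows that $\Gamma_T$ is at most a constant times each of the first two bounds, and gives sets on which it is polynomially smaller.

## 3 The algorithm

### 3.1 BRANCHING GRADIENT DESCENT

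**Theorem 1** *There is a universal constant $C$ such that the following holds. For every $\mathcal P$ and $\alpha$ there is a deterministic algorithm which observes only $\nabla_t=\nabla f_t(x_t)$ and which, simultaneously for all $T$ and all $\varepsilon\in(0,D]$, has regret at most*
$$C\Big(\frac{L_\varepsilon}\alpha+\alpha\varepsilon^2\sum_{t=1}^T\|\nabla_t\|^2\Big).$$
*In particular $\mathcal R_T\le C\,\Gamma_T$.*

The algorithm rests on a potential $Z$ that takes the place of volume. Its logarithm is of the order of the depth. Moreover, every set can be cut, without increasing the total of $Z^2$, into pieces that are concentrated around a point in all directions at once. The following lemma is proved in Appendix 2.

**Lemma 2** *Fix $\varepsilon>0$. There is a monotone function $Z$ on the subsets of $\mathcal P$ with these properties.*

*(a) $Z(\emptyset)=0$, $Z(V)\ge1$ for $V\ne\emptyset$, and $\log Z(\mathcal P)\le83L_\varepsilon+80$.*

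*(b) Every nonempty $W\subseteq\mathcal P$ has a finite partition into nonempty sets $V$, called its cells, with $\sum_VZ(V)^2\le Z(W)^2$. Each cell has a center $c\in\mathcal P$ such that for all $v\in\mathbb R^n$ and $\delta>0$,*
$$Z\big(\{u\in V:v^\top(c-u)>\delta\}\big)\le\frac{3600\,\varepsilon\|v\|}\delta\,Z(V).$$

Figure 1 gives the algorithm for one value of $\varepsilon$ and 1-exp-concave costs $\ell_t$. We choose the unit of length so that $28800\,\varepsilon=1$. The fraction in (b) is then $\|v\|/(8\delta)$.

The algorithm averages a growing population of *trackers*. Each tracker runs gradient descent at many scales near the center of its cell, and hands the comparators it has served badly to new trackers. Branching experts go back to Ben-David et al. (2009), and averaging local multiscale learners to Gaillard and Gerchinovitz (2015). The gradient correction in step 2 is due to Cutkosky and Orabona (2018).

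> **BRANCHING GRADIENT DESCENT**
>
> A tracker has a cell $V$ with center $c$, a weight $w$, and vectors $s_0,s_1,\dots$, which are zero at its creation. Start with one tracker for each cell $V$ of $\mathcal P$, with weight $(Z(V)/Z(\mathcal P))^6$.
>
> In round $t$ each tracker forms $z=c-\sum_i2^{2-i}s_i$ and proposes the point $y\in\mathcal P$ nearest to $z$. Play the weighted average $x_t$ of the proposals. Each tracker then does the following.
>
> 1. Multiply $w$ by $e^{\ell_t(x_t)-\ell_t(y)}$.
> 2. Let $h=\nabla\ell_t(y)+\|\nabla\ell_t(y)\|\,\nu$, where $\nu=(z-y)/\|z-y\|$, or $\nu=0$ if $z=y$. If $h=0$, skip the remaining steps.
> 3. Add $h$ to every $s_i$. Let $j$ be the least index with $\|s_j\|\ge4^{-j}$, and put $\theta=32^{-j}$.
> 4. If $j=0$, let $X=\{u\in V:s_0^\top(c-u)>\|s_0\|^2\}$. Otherwise let $X=\{u\in V:s_{j-1}^\top(c-u)>2^{-j}\}$.
> 5. Partition $X$ into sets $X_r$ according to the least integer $r\ge0$ with $h^\top(c-u)\le2^r\|h\|$. For each cell $V'$ of each nonempty $X_r$, create a tracker of weight $w\,(Z(V')/Z(V))^6$.
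> 6. Multiply $w$ by $e^{-\theta}$, and reset $s_i$ to zero for all $i\ge j$.

**Fig. 1** The algorithm at a single scale

Between rounds, $\|s_i\|<4^{-i}$ for all $i$ and only finitely many $s_i$ are nonzero. Hence the index $j$ exists, and $\|z-c\|<5$.

**Lemma 3** *If $\|\nabla\ell_t\|\le\gamma_t$ on $\mathcal P$, the algorithm of Fig. 1 has regret at most $11\log Z(\mathcal P)+1+16\sum_t\gamma_t^2$.*

*Proof* **The total weight is at most 1.** Lemma 2(b) implies $\sum_VZ(V)^6\le Z(W)^6$, so this holds initially. Step 1 preserves it by (2).

In step 4, Lemma 2(b) gives $Z(X)\le2^{-j-1}Z(V)$. For $j=0$ this uses $\|s_0\|\ge1$, and for $j\ge1$ it uses $\|s_{j-1}\|<4^{1-j}$. For $r\ge1$, points of $X_r$ satisfy $h^\top(c-u)>2^{r-1}\|h\|$, so Lemma 2(b) applies again. Thus for all $r\ge0$,
$$Z(X_r)\le\min\{2^{-j-1},2^{-r-1}\}\,Z(V).\tag{5}$$
The new trackers therefore receive at most $w\,2^{-5(j+1)}\sum_r2^{-r-1}=w\theta/32$. This is less than the amount $w(1-e^{-\theta})$ removed in step 6.

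**Following a comparator.** Fix $u\in\mathcal P$, and begin with the initial tracker whose cell contains $u$. In a round in which $u\in X$ for the current tracker, *move* to its new child whose cell contains $u$. In other rounds, *stay*. Let $y_t$ and $\theta_t$ belong to the current tracker, with $\theta_t=0$ if $h=0$. The last tracker, with cell $V_{\rm last}$, ends with weight
$$\Big(\frac{Z(V_{\rm last})}{Z(\mathcal P)}\Big)^6\exp\Big(\sum_t\big(\ell_t(x_t)-\ell_t(y_t)\big)-\sum_{\rm stay}\theta_t\Big)\le1.$$
Hence the regret against $u$ is at most
$$6\log Z(\mathcal P)+\sum_{\rm stay}\big(\ell_t(y_t)-\ell_t(u)+\theta_t\big)+\sum_{\rm move}\big(\ell_t(y_t)-\ell_t(u)\big).\tag{6}$$
We have $\|h\|\le2\gamma_t$ and $h^\top(z-y)\ge0$. Also $\nu^\top(y-u)\ge0$, since $y$ is the projection of $z$. So $\nabla\ell_t(y)^\top(y-u)\le h^\top(z-u)$, and (1) gives
$$\ell_t(y)-\ell_t(u)\le\log\big(1+h^\top(z-u)\big)\le h^\top(z-u).\tag{7}$$

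**Rounds in which we stay.** For the current tracker let
$$\Psi=s_0^\top(c-u)-\sum_i2^{1-i}\|s_i\|^2.$$
Step 3 changes $\Psi$ by exactly $h^\top(z-u)-4\|h\|^2$. The reset then raises it by at least $\theta$:

- If $j\ge1$, the increase is at least $2^{1-j}16^{-j}$.
- If $j=0$, it is at least $2\|s_0\|^2-s_0^\top(c-u)\ge\|s_0\|^2\ge1$, because $u\notin X$.

By (7), the round contributes to (6) at most $16\gamma_t^2$ plus the increase of $\Psi$.

As long as we stay with a tracker, between rounds we have
$$(s_{i-1}-s_i)^\top(c-u)\le2^{-i}\qquad\text{for all }i\ge1.$$
Indeed, this is true at creation. A round leaves the left side unchanged for $i<j$ and makes it zero for $i>j$. For $i=j$ the inequality says that $u\notin X$. Summing over $i$ gives $\Psi\le1$. Since $\Psi$ starts at zero, the increases for one tracker total at most 1.

**Rounds in which we move.** If $u\in X_r$, then (7) bounds the contribution by
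$$\log\big(1+(5+2^r)\|h\|\big)\le r\log2+6\|h\|\le r\log2+\tfrac94+16\gamma_t^2.$$
So, apart from the terms $16\gamma_t^2$, a tracker that we leave for a child with cell $V'$ contributes in total at most
$$\tfrac{13}4+r\log2\le5(r+1)\log2\le5\log\frac{Z(V)}{Z(V')},$$
by (5). These terms telescope to at most $5\log Z(\mathcal P)$. The last tracker contributes at most 1. □

*Proof of Theorem 1* Run a copy of Fig. 1 for each $\varepsilon_i=2^{-i}D$, $i\ge0$, and play their exponentially weighted average $x_t$ with prior $2^{-i-1}$. Give the copies and the averaging rule the costs
$$\ell_t(y)=-\log\big(1+\tfrac\alpha2\nabla_t^\top(x_t-y)\big).$$
By the tangent inequality for $e^{-\alpha f_t}$, the number $b=\alpha\nabla_t^\top(x_t-y)$ exceeds $-1$ on $\mathcal P$. So $\ell_t$ is well defined and 1-exp-concave, with $\|\nabla\ell_t\|\le\alpha\|\nabla_t\|$. Since $\log(1+b)\le2\log(1+b/2)$, inequality (1) for $\alpha f_t$ gives
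$$\alpha\big(f_t(x_t)-f_t(u)\big)\le2\big(\ell_t(x_t)-\ell_t(u)\big).$$
Given $\varepsilon\le D$, take $\varepsilon_i\in[\varepsilon,2\varepsilon)$. In the units of copy $i$ we may take $\gamma_t=28800\,\varepsilon_i\alpha\|\nabla_t\|$. By Lemmas 2 and 3, the regret is at most
$$\frac2\alpha\Big((i+1)\log2+11(83L_{\varepsilon_i}+80)+1+16\sum_t\gamma_t^2\Big).$$
The set $\mathcal P$ contains a segment of length $D$, so $\max\{1,i\}\le L_{\varepsilon_i}\le L_\varepsilon$. The theorem follows. □

### 3.2 A matching lower bound

The leaves of a tree may lie far from its thresholds, and the usual lower bound with fair random signs then loses too much to curvature. We avoid this with a Fano-type argument, which draws the signs from a model indexed by the leaf.

**Theorem 4** *If $T^{-1/2}\le\alpha GD\le1$, then $\mathcal R_T\ge\Gamma_T/1560$ for every $\mathcal P$.*

*Proof* Let $m=\alpha^2G^2T$. Let $d$ be the largest positive integer with $L_{\sqrt{d/m}}\ge d$, which exists because $mD^2\ge1$. Put $\varepsilon=\sqrt{d/m}$. Then $\varepsilon\le D$, so $d\le T$. At the scale $\min\{D,\sqrt{(d+1)/m}\}$ the depth is at most $d$. Hence $\alpha\Gamma_T\le2d+1\le3d$.

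Take a tree as in (3), a uniformly random $\sigma$, and $u=u(\sigma)$. Fix $x_0\in\mathcal P$. The game has $d$ phases of $B=\lceil64T/d\rceil$ rounds, so at most $65T$ rounds in all. In phase $j$ define
$$q_x(y)=\tfrac12\Big(1+\tfrac{\alpha G}2\,y\,g_j^\top(x-x_0)\Big),\qquad y=\pm1.$$
Draw labels $y_t$ independently from $q_u$, and let $f_t(x)=-\frac1\alpha\log q_x(y_t)$. Since $\alpha GD\le1$, we have $q_x\ge1/4$. So $f_t$ is $\alpha$-exp-concave and its gradient has norm at most $G$.

Let $\hat\sigma_j$ be the sign of the mean label in phase $j$ minus $\frac{\alpha G}2(a_j-g_j^\top x_0)$. By (3) and Chebyshev's inequality,
$$\Pr[\hat\sigma_j\ne\sigma_j]\le\frac{16}{B\alpha^2G^2\varepsilon^2}\le\frac14.$$
Let $\pi_j=3/4$ if $\hat\sigma_j=\sigma_j$, and $\pi_j=1/4$ otherwise. Fix the player's random bits. Then $\prod_tq_{x_t}(y_t)\prod_j\pi_j$ is a probability distribution on pairs $(\sigma,y)$: it generates the labels of phase 1, then $\sigma_1$, then the labels of phase 2, and so on. The true distribution is $2^{-d}\prod_tq_u(y_t)$. Relative entropy is nonnegative, so
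$$\alpha\,\mathbf E\sum_t\big(f_t(x_t)-f_t(u)\big)\ge d\log2+\sum_j\mathbf E\log\pi_j\ge d\big(\log2+\tfrac34\log\tfrac34+\tfrac14\log\tfrac14\big)\ge\frac d8.$$
Padding with constant costs gives $\mathcal R_{65T}\ge d/(8\alpha)$. Restarting an algorithm every $T$ rounds shows that $\mathcal R_{65T}\le65\,\mathcal R_T$. □

*Remark* If $\alpha GD<T^{-1/2}$, then $\mathcal R_T=\Theta(GD\sqrt T)$. This follows from gradient descent and from Theorem 4 with the larger parameter $1/(GD\sqrt T)$ in place of $\alpha$. So the minimax regret is determined for all $\alpha\le1/(GD)$.

If $\alpha GD>1$, Theorem 4 with $1/(\alpha D)$ in place of $G$ shows only that Theorem 1 is tight within a factor $O((\alpha GD)^2)$. Some restriction is necessary, since $\Gamma_T\to\infty$ as $G\to\infty$, while the bound of Hazan et al. (2007, Theorem 7) does not involve $G$.

### 3.3 Implementation and running time

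We have no efficient way to compute $Z$ or the cells. For deterministic algorithms with oracle access to $\mathcal P$, inefficiency is unavoidable. A *query* means a membership or separation test, a linear optimization, or a Euclidean or generalized projection. The proof adapts the adversary that Elekes (1986) used for volume computation.

**Theorem 5** *Let $G=1$, $\alpha=1/2$, $D=2$ and $T=n^2$. Suppose a deterministic algorithm learns about $\mathcal P$ only through at most $Q$ queries, and put $N=Q+T+3$. Then there is a polytope on which its regret is at least $\sqrt T/800$, although $\mathcal R_T=O((T\log N)^{1/3}+\log N)$. Hence regret $O(\Gamma_T)$ on all sets requires $Q=e^{\Omega(n)}$.*

*Proof* The unit ball contains a cube of side $2/\sqrt n$, so its depth is at least $n$ for $\varepsilon\le2/\sqrt n$. Thus it has $\Gamma_T\ge2n$. By Theorem 4, some costs force the algorithm to have regret at least $n/800$ on the ball.

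Let $\mathcal P$ be the convex hull of two antipodal unit vectors, the plays, the best comparator, and all points that the oracle accepted or returned as feasible in this run. It has at most $N$ vertices. Every answer remains valid for $\mathcal P$, so the run and its regret are unchanged.

By Maurey's sampling argument (Pisier 1981), each $u\in\mathcal P$ is within $1/\sqrt k$ of an average of $k$ vertices. Gradient descent started at that average has regret at most $\sqrt{T/k}$ against $u$. Averaging the at most $N^k$ such algorithms adds $2k\log N$. Take $k=\lceil(T/\log^2N)^{1/3}\rceil$. □

If preprocessing of $\mathcal P$ is allowed, the depth also controls ONS itself, at the price of a power $3/2$.

**Theorem 6** *Let $\alpha GD\le1$. There is an initial matrix, depending only on $\mathcal P,\alpha,G,T$, with which ONS has regret $O(\alpha^{1/2}\Gamma_T^{3/2})$.*

*Proof* Place the origin at $x_1\in\mathcal P$, and start ONS from $\beta^{-2}M$ with $M\succ0$. The proofs of Theorem 2 and Lemma 11 of Hazan et al. (2007) show that $2\beta$ times the regret against $u$ is at most
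$$u^\top Mu+\log\det\Big(I+\beta^2M^{-1}\sum_t\nabla_t\nabla_t^\top\Big).\tag{8}$$
Here $\alpha/8\le\beta\le\alpha$. Let $m=\alpha^2G^2T$ and $k=\lceil2\alpha\Gamma_T\rceil\le3\alpha\Gamma_T$. Choose $\varepsilon$ with $L_\varepsilon\le k$ and $m\varepsilon^2\le k$.

As in reduced basis methods (Binev et al. 2011), let $p_i\in\mathcal P$ be farthest from the span of $p_1,\dots,p_{i-1}$. Let $\delta_i$ be its distance and $e_i$ the new orthonormal direction. The $\delta_i$ are nonincreasing, and the simplex with vertices $0,p_1,\dots,p_j$ has volume $\delta_1\cdots\delta_j/j!$. By Lemma 8(a) in Appendix 1, applied along $e_1,\dots,e_j$ in turn, it meets at most $4^{j+k}$ grid cubes of side $\varepsilon$. Hence
$$\prod_{i\le j}\frac{\delta_i}{k\varepsilon}\le16^k\qquad\text{for }j\le k.$$
Now let $j$ be the number of indices with $\delta_i>16k\varepsilon$. The display shows that $j<k$.

Let $M$ have eigenvalue $\delta_i^{-2}$ on $e_i$ for $i\le j$, and $k^{-1/2}\varepsilon^{-2}$ on the orthogonal complement. Every $u\in\mathcal P$ has $|e_i^\top u|\le\delta_i$, and its component in the complement has norm at most $16k\varepsilon$. So $u^\top Mu\le k+256k^{3/2}$. By Hadamard's inequality, the second term of (8) is at most
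$$\sum_{i\le j}\log(1+m\delta_i^2)+m\varepsilon^2\sqrt k\le k\log(2k^3)+2k\log16+k^{3/2}.\qquad\square$$

## 4 Computing the depth

Fix any origin and orthonormal coordinates, and let
$$\Lambda_\varepsilon=\max_{u\in\mathcal P}\sum_{i=1}^n\log\big(1+u_i^2/\varepsilon^2\big).$$
The set $\mathcal P$ is *unconditional* if it is invariant under sign changes of the coordinates. Examples are ellipsoids in their principal axes, boxes, and weighted $\ell_p$ balls.

**Theorem 7** *For every $\mathcal P$ we have $L_\varepsilon\le450\,\Lambda_\varepsilon$. If $\mathcal P$ is unconditional and $\varepsilon\le D$, then also $\Lambda_\varepsilon\le4L_\varepsilon$. Hence, for unconditional $\mathcal P$ and $T^{-1/2}\le\alpha GD\le1$,*
$$\mathcal R_T=\Theta\Big(\inf_{0<\varepsilon\le D}\ \max_{u\in\mathcal P}\Big\{\frac1\alpha\sum_i\log\Big(1+\frac{u_i^2}{\varepsilon^2}\Big)+\alpha G^2T\varepsilon^2\Big\}\Big).$$

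*Proof* Scale so that $\varepsilon=1$, and write $\Lambda=\Lambda_1$.

**Upper bound.** Take a tree (3) of depth $d$. We describe a random process that outputs each string $\sigma$ with fairly large probability. It is a perceptron that occasionally guesses a large coordinate of the leaf.

Let $\eta=1/20$. The process keeps vectors $S$ and $z$, initially zero. It also keeps pairs $(i,r)$, initially *closed*, where $i\le n$, $0\le r\le r_0$, and $2^{r_0}$ exceeds the modulus of every coordinate on $\mathcal P$. Step $j$ has two parts.

1. Open each closed pair with $|S_i|+|g_{j,i}|\ge2^{-r}$. On opening it, do nothing with probability $\exp(-\eta8^{-r}/4)$. Otherwise set $z_i$ to a uniformly random integer with modulus in $[2^r,2^{r+1})$.
2. Let $x_i=z_i+\eta S_i+\eta S_i\sum_{r:(i,r)\text{ closed}}2^{-r}$. With probability $3/4$, output $\sigma_j=\operatorname{sign}(g_j^\top x-a_j)$, taking $\operatorname{sign}0=1$, and put $h_j=0$. Otherwise output the opposite sign, call the step a *mistake*, and put $h_j=\sigma_jg_j$. Add $h_j$ to $S$.

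Fix $\sigma$, and write $u=u(\sigma)=v+w$, where $v$ is $u$ rounded toward zero. Consider the run that outputs $\sigma$ and, on opening $(i,r)$, sets $z_i=v_i$ if $2^r\le|v_i|<2^{r+1}$ and does nothing otherwise. Let $K$ be its number of mistakes, and let $J=\frac\eta4\sum_{(i,r)\text{ opened}}8^{-r}$.

By (3), each mistake has $h_j^\top(u-x)\ge1/2$. We split $\sum_jh_j^\top(u-x)$ into three parts.

- The part from $v-z$ is at most $3\Lambda$. A coordinate with $2^r\le|v_i|<2^{r+1}$ contributes $v_iS_i$, evaluated when $(i,r)$ opens or the process ends. At that time $|S_i|<2^{-r}$, so the contribution is at most 2. At most $\Lambda/\log2$ coordinates have $v_i\ne0$.
- The part from $w-\eta S$ equals $S^\top w-\frac\eta2\|S\|^2+\frac\eta2K$ for the final $S$. Since $\|w\|^2\le2\Lambda$, this is at most $\Lambda/\eta+\eta d/2$.
- The pair $(i,r)$ contributes $\frac\eta22^{-r}(\sum_jh_{j,i}^2-S_i^2)$, where the sum and $S_i$ are stopped when the pair opens. If it opens at step $j$, then $S_i^2\ge\frac124^{-r}-g_{j,i}^2$. So all pairs together contribute at most $\eta d-J$.

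Therefore $K/2+J\le23\Lambda+0.075\,d$.

A required guess $z_i=v_i$ has probability at least $\frac\eta88^{-r}2^{-r-1}\ge1/(320u_i^4)\ge(1+u_i^2)^{-11}$. So the run has probability at least
$$(3/4)^d\,3^{-K}e^{-J-11\Lambda}\ge(3/4)^d\,e^{-0.225d-80\Lambda}.$$
Some $\sigma$ has probability at most $2^{-d}$. Thus $(\log\frac32-0.225)\,d\le80\Lambda$, and $d\le450\Lambda$.

**Lower bound.** An unconditional $\mathcal P$ contains the box $\prod_i[-|u_i|,|u_i|]$ for the maximizer $u$. The depth of an orthogonal product is at least the sum of the depths, as one sees by stacking trees.

A coordinate with $|u_i|\ge1/2$ gives depth at least $b_i=\lfloor\log_2(1+2|u_i|)\rfloor\ge1$, and contributes at most $3b_i$ to $\Lambda$. Group the other coordinates into blocks of squared norm in $[1/4,1/2)$, with a remainder of squared norm below $1/4$. Each block gives depth at least 1 and contributes at most $1/2$ to $\Lambda$. So $\Lambda\le3L_1+1/4\le4L_1$. □

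**Comparison with ONS.** With the origin in $\mathcal P$, concavity gives $\Lambda_\varepsilon\le n\log(1+D^2/(n\varepsilon^2))$. Let $\rho=\alpha GD\sqrt T$. If $\rho\ge1$, the choice $\varepsilon^2=D^2\min\{\rho,n\}/\rho^2$ yields
$$\Gamma_T=O\Big(\frac n\alpha\log\big(1+\alpha GD\sqrt T/n\big)\Big).$$
This is the bound quoted in Sect. 1, with $\beta$ improved to $\alpha$. If $\rho<1$, then $\Gamma_T\le2/\alpha$. In both cases $\Gamma_T=O((1/\alpha+GD)\,n\log T)$ for $T\ge2$.

**An example.** Let $\mathcal P=\{x:\sum_ii^a|x_i|\le1\}$ with $a\ge0$, and take $G=1$ and $\alpha=1/2$. Put $k=\varepsilon^{-1/(1+a)}$. For $u\in\mathcal P$,
$$\tfrac12\log(1+u_i^2/\varepsilon^2)\le\log(1+|u_i|/\varepsilon)\le k\,i^a|u_i|+a\max\{0,\log(k/i)\},$$
so $\Lambda_\varepsilon\le2(1+a)k$. The point whose first $\min\{n,\lfloor k\rfloor\}$ coordinates equal $\varepsilon$ shows that $\Lambda_\varepsilon\ge\min\{n,\lfloor k\rfloor\}\log2$. Hence $\mathcal R_T=\Theta(T^{1/(3+2a)})$ whenever $n\ge T^{1/(3+2a)}$, with constants depending only on $a$. Bounds in terms of $n$ and $D$ are at least of order $\sqrt T$ once $n\ge\sqrt T$.

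## 5 Conclusions

For $T^{-1/2}\le\alpha GD\le1$, the depth of the feasible set determines the minimax regret of exp-concave optimization up to a universal constant. The constant in our upper bound is very large, and we have not tried to reduce it. We leave open a sharp formula for large $\alpha GD$, and whether Theorem 5 extends to randomized algorithms.

## Appendix 1 Slabs and random directions

In both appendices we scale so that $\varepsilon=1$, and write $L(V)=L_1(V)$.

**Lemma 8** *Let $g$ be a unit vector, $V\subseteq\mathcal P$, and $V_y=\{u\in V:\lfloor g^\top u\rfloor=y\}$.*

*(a) Summing over nonempty slabs, $\sum_y4^{L(V_y)}\le4^{L(V)+1}$.*

*(b) Let $U$ be a random point with finite support $V$, and let $Y=\lfloor g^\top U\rfloor$. If $H(Y)\ge3$, then $H(Y)\le3\big(L(V)-\mathbf EL(V_Y)\big)$.*

*Proof* Consider nonempty slabs whose indices have the same parity, listed in order. Any initial group of them is 1-separated from the rest. We claim that if their union has depth at most $d$, their sum is at most $2\cdot4^d$.

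This is trivial for $d=-1$, and by induction we may assume that the depth is exactly $d$. Take the first slab at which the union so far reaches depth $d$. The slabs before it have a union of depth at most $d-1$. By (4), so do the slabs after it. The sum is therefore at most $2\cdot2\cdot4^{d-1}+4^d=2\cdot4^d$. Adding the two parities proves (a).

Jensen's inequality and (a) give $H(Y)+\mathbf EL(V_Y)\log4\le(L(V)+1)\log4$. So $H(Y)\le\frac32+\frac32(L(V)-\mathbf EL(V_Y))$. Now use $\frac32\le H(Y)/2$. □

The next lemma replaces a chain of tests with wide margins by a single measurement.

**Lemma 9** *Let $g_1,\dots,g_N$ be unit vectors, and let $\delta_i\ge1$ satisfy $\sum_i\delta_i^{-3/2}\le2$. Let $U$ have finite support, and let $I=I(U)\in\{1,\dots,N+1\}$. Suppose that $|g_i^\top(u-u')|\ge\delta_i$ whenever $I(u)=i<I(u')$. If $H(I)>80$, then $H(\lfloor g^\top U\rfloor)\ge3$ for some unit vector $g$.*

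*Proof* Say that an index $i\le N$ has level $j\ge0$ if $e^{-j-1}<\Pr[I=i]\le e^{-j}$. Let $F_j$ be the event that $I$ has level $j$ and $\delta_I\ge e^{j/3}$. Call $j$ *good* if $\Pr[F_j]\ge e^{-j/2}$.

At most $2e^{j/2}$ indices have $\delta_i<e^{j/3}$. So level $j$ has mass at most $2e^{-j/2}$ outside $F_j$. The index $N+1$ contributes at most 1 to $H(I)$. Therefore
$$H(I)\le1+\sum_{j\text{ good}}(j+1)\Pr[F_j]+3\sum_{j\ge0}(j+1)e^{-j/2}\le22+\sum_{j\text{ good}}j\Pr[F_j].$$

Let $\xi=\sum_i\zeta_i\delta_i^{-3/4}g_i$, where the $\zeta_i$ are independent standard normal variables. Then $\mathbf E\|\xi\|^2\le2$, so $\Pr[\|\xi\|\le2]\ge1/2$. Condition on this event, and put $g=\xi/\|\xi\|$ and $Y=\lfloor g^\top U\rfloor$.

Fix a good $j$, and draw $u,u'$ independently from the law of $U$ given $F_j$. Their indices agree with probability at most $e^{-j}/\Pr[F_j]\le e^{-j/2}$. If the indices differ, then before conditioning on $\|\xi\|$ the variable $\xi^\top(u-u')$ is normal with standard deviation at least $e^{j/12}$. The two points can share a slab only if $|\xi^\top(u-u')|<2$. After conditioning, this has probability at most $(8/\sqrt{2\pi})\,e^{-j/12}$.

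So the collision probability of $Y$ given $F_j$, averaged over $g$, is at most $5e^{-j/12}$. Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, $\mathbf E_gH(Y\mid F_j)\ge j/12-\log5$. The events $F_j$ are disjoint and entropy is concave, so
$$\mathbf E_gH(Y)\ge\sum_{j\text{ good}}\Pr[F_j]\Big(\frac j{12}-\log5\Big)\ge\frac{58}{12}-\log5>3.\qquad\square$$

## Appendix 2 Construction of the potential function

A *weighted tree in $V$* is a finite rooted tree, not necessarily balanced, whose leaves are points of $V$. Each internal node $v$ has two children and a margin $\delta_v\ge1$, such that the sets of leaves below the two children are $\delta_v$-separated. For a leaf $u$, let $\tau(u)$ be the sum of $\delta_v^{-3/2}$ over its ancestors. The *value* of the tree is $\sum_ue^{-80\tau(u)}$.

Let $Z(V)$ be the supremum of the values of weighted trees in $V$, and let $Z(\emptyset)=0$. Then $Z$ is monotone, and a single leaf shows that $Z(V)\ge1$ for nonempty $V$.

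*Proof of Lemma 2(a)* Fix a weighted tree in $\mathcal P$. At each internal node, call the child whose set of leaves has larger depth *heavy* and the other *light*, breaking ties arbitrarily. By (4), a path from the root takes at most $L(\mathcal P)$ light edges.

Partition the internal nodes into *runs* as follows. Start at the root and follow heavy edges. Stop at the first node at which the accumulated sum of $\delta_v^{-3/2}$ reaches 1, or whose heavy child is a leaf. Repeat in each subtree hanging from this run. The sum along any run is at most 2.

Let $\rho(u)$ be the number of runs met by the path to $u$. For each such run, either the path leaves it by a light edge, or it traverses the whole run and collects a sum of at least 1, or it ends just after the run. Hence
$$\rho(u)\le L(\mathcal P)+\tau(u)+1.\tag{9}$$

We claim that every random leaf $U$, with support $V$, satisfies
$$H(U)\le3L(V)+80\,\mathbf E\rho(U).\tag{10}$$
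We use induction on the size of the tree and, for a fixed tree, on $|V|$. The case $|V|=1$ is trivial. Otherwise let $v_1,\dots,v_N$ be the top run. Put $I=i$ if $U$ lies in the subtree of the light child of $v_i$, and $I=N+1$ if it lies in the subtree of the heavy child of $v_N$.

Suppose first that $H(I)\le80$. Given $I$, the leaf lies in a smaller tree, in which its path meets one run fewer. By induction,
$$H(U)=H(I)+H(U\mid I)\le80+3L(V)+80\,\mathbf E(\rho(U)-1).$$

Suppose instead that $H(I)>80$. Lemma 9 applies to the directions and margins of the run, and gives $Y=\lfloor g^\top U\rfloor$ with $H(Y)\ge3$. Each $V_y$ is then a proper subset of $V$. Lemma 8(b) and induction give
$$H(U)=H(Y)+H(U\mid Y)\le3\big(L(V)-\mathbf EL(V_Y)\big)+3\,\mathbf EL(V_Y)+80\,\mathbf E\rho(U).$$
This proves (10).

Finally, choose $U$ with probabilities proportional to $e^{-80\tau(u)}$. The logarithm of the value of the tree equals $H(U)-80\,\mathbf E\tau(U)$. By (9) and (10), it is at most $83L(\mathcal P)+80$. □

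*Proof of Lemma 2(b)* Start with $W$. As long as some piece $V$ can be partitioned into nonempty sets $A,B$ with $Z(A)^2+Z(B)^2\le Z(V)^2$, replace it by $A$ and $B$. There are never more than $Z(W)^2$ pieces, so the process stops. The final pieces are the cells.

**The center.** Fix a cell $V$ and a weighted tree in $V$ of value at least $Z(V)/2$. Let $U$ be a leaf drawn with probability proportional to $e^{-80\tau(u)}$, and put $c=\mathbf EU\in\mathcal P$. For $S\subseteq V$, delete the leaves outside $S$, prune empty subtrees, and contract the nodes left with one child. No remaining leaf loses weight, so
$$\Pr[U\in S]\le2Z(S)/Z(V).\tag{11}$$

**A recursion for the tails.** Fix a unit vector $g$, and let $\phi(u)=g^\top u/400$. Define
$$a(s)=\frac{Z(V\cap\{\phi\ge s\})}{Z(V)},\qquad b(s)=\frac{Z(V\cap\{\phi<s\})}{Z(V)}.$$
Both lie in $[0,1]$. Since $V$ cannot be split, $a^2+b^2\ge1$. Thus $b\ge1-a^2$ and $a\ge1-b^2$.

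For $\lambda\ge1$, trees in $V\cap\{\phi<s\}$ and $V\cap\{\phi\ge s+\lambda\}$ can be joined under a root of margin $400\lambda$. This gives
$$b(s)+a(s+\lambda)\le\exp(0.01\lambda^{-3/2})\le1+0.02\lambda^{-3/2},\tag{12}$$
which also holds if either set is empty. Consequently
$$a(s+\lambda)\le a(s)^2+0.02\lambda^{-3/2},\qquad b(s-\lambda)\le b(s)^2+0.02\lambda^{-3/2}.\tag{13}$$

Let $k$ be the least integer with $a(k)\le1/4$. Since $\frac1{16}+0.02\le\frac142^{-3/2}$, induction with (13) gives $a(k-1+2^j)\le\frac142^{-3j/2}$ for all $j\ge0$. By monotonicity,
$$a(k-1+\lambda)\le\lambda^{-3/2}\qquad(\lambda>0).\tag{14}$$
On the other side, $a(k-1)>1/4$ and (12) give $b(k-2)\le0.77$. Three uses of (13) with $\lambda=1$ give $b(k-3)\le0.613$, $b(k-4)\le0.396$ and $b(k-5)\le1/4$. The same induction then gives $b(k-4-\lambda)\le\lambda^{-3/2}$ for $\lambda>0$.

**Conclusion.** By (11),
$$\mathbf E\max\{0,\,k-4-\phi(U)\}\le1+\int_1^\infty2\lambda^{-3/2}\,d\lambda=5.$$
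So $\phi(c)\ge k-9$. For $t\ge9$, inequality (14) now yields
$$a(\phi(c)+t)\le(t-8)^{-3/2}\le9/t,$$
and for $0<t<9$ the bound $9/t$ is trivial. For $v\ne0$, take $g=-v/\|v\|$ and $t=\delta/(400\|v\|)$ to obtain the stated inequality. For $v=0$ the set in question is empty. □
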